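# Partially Observed Quadratic Control of Graphon Q-noise Systems: Random Edges Act as Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With full observations, the finite horizon LQG problem on a large dense network with Q-noise converges to the problem on its graphon. This article shows that convergence can fail when every node has a noisy sensor, and finds the correct limit. The nodes are scalar, the coupling kernels satisfy a Lipschitz-type condition, and the sensor noise is a Q-noise plus independent noises of size $\sigma$. For $\sigma>0$, the filtering error and optimal cost on $W$-random graphs converge to those of the graphon system with an additional white-noise sensor, of precision $\sigma^{-2}\int W(1-W)\,d\alpha$.

Three further results hold when this precision is positive almost everywhere and the graph enters the outputs. For $\sigma=0$, the filtering error vanishes in the limit, whatever the Q-noise covariances. For $\sigma>0$ and Lipschitz $W$, the limiting costs of graph sequences with graphon $W$ fill the interval between the full-information cost and the graphon cost. Finally, suppose that the input operator is invertible, the noise eigenvalues are $O(k^{-\gamma})$ and the sensor noise floor has order $N^{-\gamma}$, with $1\le\gamma\le3/2$. Then a controller which knows only the graphon passes from the graphon cost to the known-graph cost at $N^{3-2\gamma}$ runs of the network.

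## 1 Introduction

A controller for a large network usually works from noisy measurements, and its design requires two Riccati equations as large as the network. Graphon theory [1] replaces the adjacency matrix by a kernel on the unit square, so that one design may serve all large networks with the same limit.

Gao and Caines developed this approach for deterministic linear systems [2], [3]. Dunyak and Caines introduced Q-noise disturbances [4] and proved that the fully observed network problem converges to the graphon problem [5]. They proposed Kalman filtering and a separation principle as a next step. Dunyak's thesis [6] also treats estimation and reports convergence to the graphon problem; no claim is made here about the observation model used there. When the sensor noise covariance has a bounded inverse, as with a fixed number of nondegenerate outputs, the filter Riccati equation depends continuously on the graphon. With a sensor at every node the inverse is unbounded in $N$, and this is the case studied below.

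The closest earlier results are the following. Yüksel and Linder [7] showed that optimal costs are upper semicontinuous, but need not be continuous, under weak convergence of observation channels. Delattre and Fournier [8] used degree fluctuations in a Hawkes network to estimate a parameter which its mean field limit does not identify. Coppini, Luçon and Poquet [9] showed that graph-dependent initial conditions can change the fluctuations around a mean field limit. Here the fluctuations of the graph change the optimal cost at leading order, and the change is computed exactly.

Section 2 defines the systems. Section 3 states the main theorems, whose longer proofs are in the appendices. Sections 4 and 5 solve a rank one example, and Section 6 lists open cases.

### 1.1 Motivation: Networks with Noisy Sensors

Let $G$ be the adjacency matrix of a simple graph on $N$ nodes, and consider

$$
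\begin{aligned}
dx^i&=\Big(ax^i+\frac{\theta}{N}\sum_jG_{ij}x^j+bu^i\Big)dt+dw^i,\\
dy^i&=\Big(cx^i+\frac{\kappa}{N}\sum_jG_{ij}x^j\Big)dt+dv^i+\sigma\,dz^i .
\end{aligned}\tag{1}
$$

Here $w^i,v^i$ are cell averages of two Q-noises, and the $z^i$ are independent Brownian motions.

The mechanism can be seen informally on an Erdős–Rényi graph with $c=\theta=1$, $\kappa=0$, and $w,v$ common to all nodes. In the graphon model all sensors report the same signal. In the network, a node of high degree responds more strongly to the common state, by an amount of order $N^{-1/2}$. Weighting the sensors by their centred degrees cancels $v$ and adds up these $N$ small responses. The result has a signal-to-noise ratio of order one.

### 1.2 Partially Observed Q-noise Control

Let $J_{\rm full}$ and $J_{\rm gr}$ be the optimal costs of the graphon system under state feedback and output feedback. Theorem 3.3 identifies the limiting cost of a random network, which lies between them. Theorem 3.4 shows, under regularity and nondegeneracy conditions, that $J_{\rm gr}$ is the worst case over graph sequences with the given graphon. Theorem 3.5 gives conditions under which $J_{\rm gr}$ is optimal for a controller which does not know the sampled graph, and conditions under which a nonlinear controller reaches the known-graph limit.

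### 1.3 The Special Case of Finite Rank Systems

When the graphon and process noise have finite rank, the additional sensor is finite dimensional. Section 4 gives a closed form for the example above.

## 2 Preliminaries

### 2.1 Notation

- $H=L_2[0,1]$ has norm $|\cdot|$. The operator norm is $\|\cdot\|$, and $\lambda_k$ denotes the $k$th largest eigenvalue. Kernels are identified with integral operators.
- $\Pi=\Pi_N$ projects onto the space $H_N$ of functions constant on $N$ equal cells. Vectors of node values are elements of $H_N$. The step kernel $G^{[N]}$ acts on $H_N$ as $G/N$.
- A graphon is a symmetric measurable $W:[0,1]^2\to[0,1]$.
- A Q-noise is an $H$-valued Wiener process with trace-class covariance.
- The horizon $T$ is fixed. $L$ denotes constants independent of $N$ and of the number of runs, and $\delta_N$ denotes deterministic sequences tending to zero.

### 2.2 Graphon Systems and Networks

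Let $\mathbb A=aI+A$, $\mathbb B=bI+B$, $\mathbb C=cI+C$, $\mathbb M=m_0I+M$ and $\mathbb R=r_0I+R$, where $A,B,C,M,R$ are Hilbert–Schmidt. The weights $\mathbb M,\mathbb R$ are self-adjoint and non-negative, and $\mathbb R$ is invertible. The graphon system is

$$
dx=(\mathbb Ax+\mathbb Bu)dt+dw,\qquad dy=\mathbb Cx\,dt+dv,\qquad x_0=y_0=0, \tag{2}
$$

with cost $\mathbf E\int_0^T\langle x,\mathbb Mx\rangle+\langle u,\mathbb Ru\rangle\,dt$.

Fix a graphon $W$. For a graph $G$ put $\Delta=G^{[N]}-\Pi W\Pi$ and

$$
\mathbb A^N=aI+\Pi A\Pi+\theta\Delta,\qquad \mathbb B^N=bI+\Pi B\Pi,\qquad \mathbb C^N=cI+\Pi C\Pi+\kappa\Delta .
$$

The network has inputs in $H_N$, zero initial state, the same cost, and dynamics

$$
dx^N=(\mathbb A^Nx^N+\mathbb B^Nu)dt+\Pi dw,\qquad dy^N=\mathbb C^Nx^Ndt+\Pi dv+\sigma_Ndz. \tag{3}
$$

The vector $z$ of $N$ independent standard Brownian motions has covariance $\Pi/N$ in $H$. The choice $A=\theta W$, $C=\kappa W$, $B=0$ gives (1). Two assumptions hold throughout.

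- **(A1)** $\|A(I-\Pi_N)\|+\|C(I-\Pi_N)\|\le L/N$ for all $N$.
- **(A2)** $w,v$ are Q-noises with covariances $Q,\Gamma$. The objects $w,v,z,G$ are independent, and $\sigma_N\to\sigma\in[0,\infty)$.

Lipschitz kernels satisfy (A1). Let $V_W$ be multiplication by

$$
V_W(\beta)=\int_0^1W(\alpha,\beta)\big(1-W(\alpha,\beta)\big)\,d\alpha .
$$

The following nondegeneracy condition is assumed only where stated.

- **(A3)** $V_W(\beta)>0$ almost everywhere, and $(\kappa,c\theta)\ne(0,0)$.

### 2.3 Random Graphs

In the *$W$-random graph*, the edges $ij$, $i<j$, are independent, and each has probability equal to the average of $W$ over its cell.

A block version is also needed. Let $m$ be fixed and divide $N$. Split the nodes into consecutive groups of size $m$, with no edges inside a group. Let $p_{IJ}$ be the average of $W$ over the cell of groups $I,J$. In an *$m$-block graph*, the blocks $G_{IJ}$, $I<J$, are independent and their entries have mean $p_{IJ}$. Each row and column sum of $G_{IJ}$ has variance $m\,\omega(p_{IJ})$, for a continuous function $\omega$. The $W$-random graph has $m=1$ and $\omega(p)=p(1-p)$.

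**Lemma 2.1.** *Let $G$ be an $m$-block graph. If $m>1$, assume $\|W(I-\Pi_N)\|\le L/N$. Let $V$ be multiplication by $\int\omega(W(\alpha,\beta))d\alpha$. Then $\|\mathbf E\Delta\|\le L/N$ and, for all $f,g\in H$:*

- **(F1)** $\mathbf P(\|\Delta\|>L/\sqrt N)\le2e^{-N}$;
- **(F2)** $\mathbf E\langle g,\Delta f\rangle^2\le LN^{-2}|f|^2|g|^2$;
- **(F3)** $N\langle\Delta f,\Delta g\rangle\to\langle f,Vg\rangle$ *in probability.*

*Proof:* See Appendix A.

## 3 Linear Quadratic Control with Partial Observations

### 3.1 The Edge Sensor and Separation

For a continuous path $x$, define

$$
(\ell x)_t=\kappa x_t+c\theta\int_0^te^{a(t-s)}x_s\,ds,\qquad(\Lambda x)_t=\int_0^t(\ell x)_s\,ds .
$$

If $(\kappa,c\theta)\ne(0,0)$, then $\ell x$ on $[0,t]$ determines $x$ on $[0,t]$.

**Definition (Edge sensor).** Let $V\ge0$ be bounded, and let $\zeta$ be a cylindrical Wiener process independent of $(w,v)$. The edge sensor observes

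$$
\eta_t[f]=\langle f,V(\Lambda x)_t\rangle+\sigma\langle V^{1/2}f,\zeta_t\rangle,\qquad f\in H. \tag{4}
$$

Thus it measures $V^{1/2}\ell x$ in space-time white noise of size $\sigma$.

A *strategy* fixes times $0=t_0<\dots<t_k=T$ and chooses $u$ on $[t_l,t_{l+1})$ as a Borel function of the observations up to $t_l$. The closed loop is then well defined, even for singular sensor noise. A strategy is *elementary* if on each interval $u$ is a constant, given by a bounded Lipschitz function with finite dimensional range of finitely many variables $\langle g,y_s\rangle$ and $\eta_s[f]$.

Let $J(V,\sigma)$ be the optimal cost of (2) with observations $(y,\eta)$. Let $P_t^{V,\sigma}$ be the conditional covariance of the uncontrolled state given these observations up to $t$. The case $V=0$ defines $J_{\rm gr}$ and $P^{\rm gr}_t$. For the network with a known graph, write $J_N(G)$ and $P_t^N$. Finally, let

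$$
-\dot S=\mathbb A^*S+S\mathbb A-S\mathbb B\mathbb R^{-1}\mathbb B^*S+\mathbb M,\quad S_T=0,
$$

$$
K_t=\mathbb R^{-1}\mathbb B^*S_t,\qquad J_{\rm full}=\int_0^T\operatorname{tr}(S_tQ)\,dt .
$$

The next lemma is the classical separation principle (compare [10]), in a form which allows singular noise.

**Lemma 3.1.** *The cost of any strategy with square-integrable input is*

$$
J_{\rm full}+\mathbf E\int_0^T|\mathbb R^{1/2}(u_t+K_tx_t)|^2dt, \tag{5}
$$

*and*

$$
J(V,\sigma)=J_{\rm full}+\int_0^T\operatorname{tr}\big(K_t^*\mathbb RK_tP_t^{V,\sigma}\big)dt. \tag{6}
$$

*Elementary strategies approach this infimum. The corresponding formulas hold for each network.*

*Proof:* Formula (5) is completion of squares [11]. Write $x=x^0+x^u$, where $x^0$ is uncontrolled. By recursion over the times $t_l$, the controlled and uncontrolled observations generate the same filtration. Let $\hat x^0_t$ be the conditional mean of $x_t^0$. The expected integrand in (5) equals the trace in (6) plus $\mathbf E|\mathbb R^{1/2}(u_t+K_tx_t^u+K_t\hat x_t^0)|^2$.

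The last term vanishes for the solution $u$ of a linear Volterra equation. This solution is adapted, and is bounded and left continuous in mean square. It is therefore a mean-square limit of step processes whose values are bounded Lipschitz functions, with finite dimensional range, of finitely many uncontrolled observations. These are elementary strategies, because the effect of past inputs can be subtracted from the observations. $\square$

Let $S^N,K^N$ be the network Riccati solution and gain, with weights $m_0I+\Pi M\Pi$ and $r_0I+\Pi R\Pi$. Gronwall's inequality, as in [5, Appendix C], gives

$$
\sup_t\big(\|S^N_t-S_t\|+\|K_t^N-K_t\|\big)\le L\|\Delta\|+\delta_N. \tag{7}
$$

For $h=(h_1,h_2)\in L_2(0,t;H\oplus H)$, let $\dot x^h=\mathbb Ax^h+Q^{1/2}h_1$ with $x_0^h=0$. Let $\mathcal N$ be the closed subspace on which $\mathbb Cx^h+\Gamma^{1/2}h_2=0$. On $\mathcal N$ define $Zh=x_t^h$ and $Fh=\ell x^h$.

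**Lemma 3.2.** *For $\sigma>0$,*

$$
\langle\phi,P_t^{V,\sigma}\phi\rangle=\max_{h\in\mathcal N}\Big\{2\langle\phi,Zh\rangle-|h|^2-\sigma^{-2}\langle Fh,VFh\rangle\Big\}, \tag{8}
$$

*and $J(V,\sigma)$ is norm continuous in $V$. Under (A3), $J(sV_W,\sigma)\to J_{\rm full}$ as $s\to\infty$, and*

$$
J_{\rm full}<J(V_W,\sigma)<J_{\rm gr}\quad\text{unless}\quad J_{\rm full}=J_{\rm gr}.
$$

*Proof:* Gaussian conditioning is orthogonal projection in the Cameron–Martin space. Hence a linear functional $X$ of the noise has conditional variance $\max\{2X(h)-|h|^2\}$, taken over shifts $h$ which leave the observations unchanged. The output $y$ is unchanged exactly when $(h_1,h_2)\in\mathcal N$. The smallest shift of $\zeta$ which then leaves $\eta$ unchanged is $-\sigma^{-1}V^{1/2}Fh$. This proves (8), that is,

$$
P_t^{V,\sigma}=Z(I+\sigma^{-2}F^*VF)^{-1}Z^* .
$$

Since $ZZ^*=P_t^{\rm gr}$ is trace class, continuity follows. Also $P_t^{V,\sigma}$ is at least a positive multiple of $P_t^{\rm gr}$, which gives the first strict inequality.

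Under (A3), $\ker(F^*V_WF)\subset\ker Z$. This gives the limit as $s\to\infty$. Moreover, if $\langle\phi,(P_t^{\rm gr}-P_t^{V_W,\sigma})\phi\rangle=0$, then $Z^*\phi\in\ker(F^*V_WF)$ and so $P_t^{\rm gr}\phi=0$. Apply this to $\phi=K_t^*\mathbb R^{1/2}e_j$, for an orthonormal basis $(e_j)$, to obtain the second strict inequality. $\square$

When $\sigma=0$ and (A3) holds, (4) with $V=V_W$ determines the state. Hence $P_t^{V_W,0}=0$ and $J(V_W,0)=J_{\rm full}$.

### 3.2 Known Graphs

**Theorem 3.3 (Limit of the network problem).** *Suppose that one of the following holds:*

1. *$\sigma>0$ and $G$ satisfies (F1)–(F3), as the $W$-random graph does with $V=V_W$;*
2. *$\sigma=0$, $G$ is $W$-random, $V=V_W$, and (A3) holds.*

*Then, for each $t$, $P_t^N\to P_t^{V,\sigma}$ in trace norm, and $J_N(G)\to J(V,\sigma)$. Both limits hold in probability and in mean.*

*Proof:* See Appendix C.

Under (A3), the cost on $W$-random graphs therefore converges to $J_{\rm gr}$ only when $J_{\rm gr}=J_{\rm full}$. If in addition all noises are Q-noises, the network filter is asymptotically perfect. In contrast, if $W$ takes only the values $0$ and $1$ and $\sigma>0$, then $V_W=0$ and the graphon prediction is correct.

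### 3.3 Graph Sequences with a Common Graphon

**Theorem 3.4 (Range of the limiting cost).** *Assume $\sigma>0$, (A3) and $\|W(I-\Pi_N)\|\le L/N$. Consider sequences of simple graphs $G_k$ on $N_k\to\infty$ nodes with $\|G_k^{[N_k]}-W\|\to0$. The set of all limits of $J_{N_k}(G_k)$ is exactly $[J_{\rm full},J_{\rm gr}]$.*

*Proof:* Every limit is at least $J_{\rm full}$, by (5) and (7). It is at most $J_{\rm gr}$, by Lemma B.1 applied to elementary strategies which use only $y$.

Fix $s\ge0$ and $m\ge s$. Generate a block of mean $p$ as follows.

- With probability $s/m$, set all its entries equal to one Bernoulli($p$) variable.
- Otherwise choose $k\in\{\lfloor mp\rfloor,\lceil mp\rceil\}$ with mean $mp$, and take a uniformly random $0$–$1$ circulant with $k$ ones per row.

The row and column sums have variance $m^2p(1-p)$ in the first case. In the second case their variance is continuous in $p$ and at most $1/4$. Thus $\omega(p)=sp(1-p)+O(1/m)$, uniformly in $p$.

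By Lemma 2.1 and Theorem 3.3, some deterministic sequence has limiting cost $J(V_m,\sigma)$, where $\|V_m-sV_W\|=O(1/m)$. The set of limits is closed, by a diagonal argument, so it contains $J(sV_W,\sigma)$. By Lemma 3.2 this value is continuous in $s$, equals $J_{\rm gr}$ at $s=0$, and tends to $J_{\rm full}$. $\square$

### 3.4 Unknown Graphs

Graphon designs are meant to be used without a list of the edges. Let one $W$-random graph be operated for $n$ runs of length $T$. Each run starts at zero and has fresh noise. A *blind strategy* may use all model data except $G$, together with the outputs of the current and earlier runs. It may be nonlinear and may probe the network.

Let $\bar J_{N,n}$ be the infimum of the expected cost per run. The expectation includes $G$, and all probing is charged. Define the *noise floor* $\nu_N$ as the smallest eigenvalue of $\Pi\Gamma\Pi+\sigma_N^2\Pi/N$ on $H_N$.

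**Theorem 3.5 (Threshold for blind control).**

*(i) If $n_N=o(N^3\nu_N^2)$, then $\bar J_{N,n_N}\to J_{\rm gr}$.*

*(ii) Assume (A3) and that $\mathbb B$ is invertible. Let $1\le\gamma\le3/2$, with $\lambda_k(Q+\Gamma)=O(k^{-\gamma})$ and $\sigma_N^2=O(N^{1-\gamma})$. If $n_N/N^{3-2\gamma}\to\infty$, then $\bar J_{N,n_N}\to J(V_W,\sigma)$.*

*Proof:* See Appendices D and E.

The two parts match when $\nu_N$ has order $N^{-\gamma}$.

**Corollary 3.6.** *Assume (A3) and that $\mathbb B$ is invertible.*

1. *If $\sigma>0$, the blind cost tends to $J_{\rm gr}$ for $n\ll N$ and to $J(V_W,\sigma)$ for $n\gg N$.*
2. *Let $\sigma_N=0$ and $1<\gamma<3/2$. Let $\Gamma$ be a periodic convolution with Fourier coefficients of exact order $(1+|k|)^{-\gamma}$, and let $\lambda_k(Q)=O(k^{-\gamma})$. The blind cost tends to $J_{\rm gr}$ for $n\ll N^{3-2\gamma}$ and to $J_{\rm full}$ for $n\gg N^{3-2\gamma}$.*
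3. *If $\sigma_N=0$ and $\lambda_k(Q+\Gamma)=O(k^{-3/2})$, the blind cost tends to $J_{\rm full}$ whenever $n_N\to\infty$, however slowly.*

*Proof:* In case 1, $\nu_N\ge\sigma_N^2/N$, and trace-class eigenvalues are $O(1/k)$. In case 2, every $f\in H_N$ has at least a fraction $4/\pi^2$ of its energy at frequencies $|k|\le N/2$. Hence $\nu_N\ge N^{-\gamma}/L$. Case 3 is part (ii) with $\gamma=3/2$. $\square$

Case 3 includes finite rank noise and the covariance $1-\max(\alpha,\beta)$ used in [5], whose eigenvalues are $O(k^{-2})$.

## 4 Low Rank Graphons

Suppose that orthonormal functions $f_1,\dots,f_d$ span a subspace which is invariant under $A$ and contains the range of $Q$. The uncontrolled state stays in this subspace, with coordinates $X$. If $\langle f,Vf_i\rangle=0$ for all $i$, then $\eta[f]$ is independent noise. So the edge sensor reduces to an observation of $\hat V^{1/2}\ell X$ in $d$-dimensional white noise of size $\sigma$, where $\hat V_{ij}=\langle f_i,Vf_j\rangle$.

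Consider (1) with $W\equiv p\in(0,1)$, $b=c=\theta=1$, $\kappa=0$ and $\mathbb M=\mathbb R=I$. Let $Q$ and $\Gamma$ be the constant kernels $q>0$ and $q'>0$. Put

$$
\lambda=a+p,\qquad s=\lambda+\sqrt{\lambda^2+1},\qquad\mu=\frac{\sigma^2}{p(1-p)} .
$$

**Lemma 4.1 (Long-range average of the limit).** *For $\sigma>0$,*

$$
\lim_{T\to\infty}\frac1T\lim_{N\to\infty}\mathbf EJ_N(G)=qs+s^2P,\qquad P=\frac{\lambda+\sqrt{\lambda^2+q\iota}}{\iota},\qquad\iota=\frac1{q'}+\frac1{\mu d_1^2}, \tag{9}
$$

*where*

$$
d_1^2=\lambda^2+a^2+\frac q{q'}+2\sqrt{a^2\Big(\lambda^2+\frac q{q'}\Big)+\frac q\mu}.
$$

*Proof:* The limit filter has two states, with $dX^1=\lambda X^1dt+\sqrt q\,dB$ for a standard Brownian motion $B$, and $\dot X^2=aX^2+X^1$. They are observed with noise intensities $q'$ and $\mu$. This system is controllable from the noise and observable, so its error covariance converges to the stabilizing solution $(P_{ij})$ of the algebraic Riccati equation. By (6), the long-range average is $qs+s^2P_{11}$.

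The characteristic polynomial $d(\xi)=\xi^2+d_1\xi+d_0$ of the stationary filter satisfies the return difference identity

$$
d(\xi)d(-\xi)=(\lambda^2-\xi^2)(a^2-\xi^2)+\frac q{q'}(a^2-\xi^2)+\frac q\mu .
$$

This gives the stated $d_1$. Taking the trace of the filter matrix gives $d_1=P_{11}/q'+P_{22}/\mu-\lambda-a$. The off-diagonal Riccati equation then reads $P_{11}=d_1P_{12}$. The first diagonal equation becomes $2\lambda P_{11}+q=\iota P_{11}^2$. $\square$

The graphon model gives (9) with $\iota=1/q'$.

## 5 Numerical Example

The table evaluates the limiting long-range average for $p=1/2$, $a=0$ and $q=q'=1$. The entries come from the formulas above, not from simulation.

| Model | Error variance $P$ | Long-range average |
|---|---|---|
| Graphon | 1.618 | 5.854 |
| Random graph, $\sigma=1$ | 1.500 | 5.545 |
| Random graph, $\sigma=0.1$ | 0.733 | 3.538 |
| Random graph, $\sigma=0.01$ | 0.218 | 2.188 |
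| Random graph, $\sigma=0$ | 0 | 1.618 |

All rows have the same graphon and the same Q-noises.

## 6 Future Directions

The theorems concern a fixed horizon, and (9) takes $N\to\infty$ before $T\to\infty$. The opposite order of limits is not treated. Also open are the blind cost at the threshold $n\asymp N^{3-2\gamma}$ and the blind cost of a single run with smooth noise. Natural extensions are independent process noise, vector states and nonlinear interactions.

## Appendix A: Proof of Lemma 2.1

The operator $\mathbf E\Delta$ equals $\Pi_{N/m}W\Pi_{N/m}-\Pi W\Pi$, less the diagonal blocks of the first term. The difference vanishes for $m=1$ and has norm $O(1/N)$ otherwise. The diagonal blocks have norm at most $m/N$. So $\|\mathbf E\Delta\|\le L/N$, and it suffices to prove (F1)–(F3) for $X/N$, where $X=G-\mathbf EG$.

For a Euclidean unit vector $\xi$, the form $\xi^\top X\xi$ is a sum over $I<J$ of independent centred terms bounded by $2m\|\xi_I\|_2\|\xi_J\|_2$. Hoeffding's inequality gives $\mathbf P(|\xi^\top X\xi|>4m\sqrt N)\le2e^{-4N}$. A union bound over a $1/4$-net with at most $9^N$ points proves (F1).

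Independence of the blocks also gives $\mathbf E(\xi^\top X\xi')^2\le2m^2\|\xi\|_2^2\|\xi'\|_2^2$. This is (F2).

By (F1), density and polarization, it suffices to prove (F3) for $f=g$ continuous. Identify $\Pi f$ with its vector of values. The quantity of interest is $N^{-2}\sum_i(Xf)_i^2$. With $f_J$ the average of $f$ over group $J$, its mean is

$$
\frac{m^2}{N^2}\sum_{I\ne J}\omega(p_{IJ})f_J^2+o(1)\longrightarrow\langle f,Vf\rangle,
$$

because cell averages of $W$ converge to $W$ in $L_1$. Rows in different groups share only one block, so their squared sums have covariance $O(1)$. Within a group the covariance is $O(N^2)$, by the fourth moment bound for independent sums. The total variance is $O(1/N)$. $\square$

## Appendix B: Comparison of the Network and Graphon Systems

Drive (2) and (3) by the same $H_N$-valued input and the same $w$. Put

$$
e=x^N-\Pi x,\qquad d=\mathbb C^Nx^N-\Pi\mathbb Cx,\qquad x_t^*=\sup_{s\le t}|x_s|.
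$$

Subtraction gives

$$
\dot e=\mathbb A^Ne+\theta\Delta x-\Pi A(I-\Pi)x,\qquad d=\mathbb C^Ne+\kappa\Delta x-\Pi C(I-\Pi)x .
$$

Since $\|\Delta\|\le1$, (A1) and variation of constants give the pathwise bounds

$$
|e_t|+|d_t|\le L(\|\Delta\|+N^{-1})x_t^*,\qquad|d_t-D_t(\Delta)|\le L(\|\Delta\|^2+N^{-1})x_t^*, \tag{10}
$$

where

$$
D_t(\Delta)=\kappa\Delta x_t+\theta(cI+\Pi C\Pi)\int_0^te^{(aI+\Pi A\Pi)(t-s)}\Delta x_s\,ds .
$$

For a given path $x$, the map $D_t$ is linear, with norm at most $Lx_t^*$.

The component $(I-\Pi)x$ solves a linear equation with drift coefficient $a$, forcing $(I-\Pi)(Ax+Bu)$ and noise $(I-\Pi)w$. As $A,B$ are compact and $Q$ is trace class, with $U=\mathbf E\int_0^T|u|^2dt$,

$$
\mathbf E(x_T^*)^2\le L(1+U),\qquad\mathbf E\sup_t|(I-\Pi)x_t|^2\le\delta_N(1+U). \tag{11}
$$

Let $\mathcal E$ denote convolution with $e^{at}$. Without knowing $G$, a controller can compute $\tilde y_t=y_t^N-c\int_0^t(\mathcal E\mathbb B^Nu)_s\,ds$. Solving (3) with respect to its scalar part gives the exact identity

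$$
\tilde y_t=\Delta(\Lambda x^N)_t+\sigma_Nz_t+n_t^1+n_t^2, \tag{12}
$$

$$
n^1_t=\Pi\Big(v_t+c\int_0^t\!\!\int_0^se^{a(s-r)}dw_r\,ds\Big),\qquad n^2_t=\Pi\int_0^t(Cx^N+cA\mathcal Ex^N)_s\,ds .
$$

Set $\Theta_\infty=Q+\Gamma+AA^*+CC^*$, which is trace class, and $\Theta=\Pi\Theta_\infty\Pi$. Then $n_t^1$ is Gaussian, independent of $G$, with covariance at most $L\Theta$. For $\psi\in H_N$,

$$
\langle\psi,n_t^2\rangle^2\le L\langle\psi,\Theta\psi\rangle\sup_s|x^N_s|^2. \tag{13}
$$

Say that random vectors $\psi=\psi^N\in H_N$ *represent* $f\in H$ if the following limits hold in probability.

- **(T1)** $N\langle\psi,\Theta\psi\rangle\to0$, $\ |\psi|^2/N\to0$, and $\sigma_N|\psi-\sqrt N\Delta f|\to0$.
- **(T2)** $\sqrt N\langle\psi,\Delta g_N\rangle\to\langle f,Vg\rangle$ for every deterministic sequence $g_N\to g$ in $H$.

**Lemma B.1 (Transfer).** *Assume (F1)–(F3). Let $\psi_1,\dots,\psi_k$ represent $f_1,\dots,f_k$, with $(G,\psi_1,\dots,\psi_k)$ independent of $(w,v,z)$. Put*

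$$
\hat\eta_t[f_j]=\sqrt N\langle\psi_j,\tilde y_t\rangle,\qquad\zeta^N_j(t)=\sigma_NN\langle\Delta f_j,z_t\rangle .
$$

*(a) Let $\hat u^N$ be any random element of a fixed bounded subset of a finite dimensional subspace of $L_2(0,T;H)$. Drive (2) by $\hat u^N$ and (3) by $\Pi\hat u^N$. Then, for each $t$ and $g$, in probability,*

$$
\sup_s|x_s^N-x_s|\to0,\qquad\langle g,y_t^N-y_t\rangle\to0,\qquad\hat\eta_t[f_j]-\langle f_j,V(\Lambda x)_t\rangle-\zeta_j^N(t)\to0 .
$$

*(b) Let an elementary strategy use $\eta$ only through $f_1,\dots,f_k$. Apply it to the network, with $(y^N,\hat\eta)$ in place of $(y,\eta)$ and with its inputs projected by $\Pi$. Its expected cost converges to its cost in the limit system.*

*If $k=0$, the condition $\|\Delta\|\to0$ may replace (F1)–(F3).*

*Proof:* (a) Let $x'$ be the graphon response to $\Pi\hat u^N$. Then $x'-x\to0$ uniformly. The first two limits follow from (10), (11) and $\operatorname{Var}\langle g,z_t\rangle\le t|g|^2/N$.

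For the third, pair (12) with $\sqrt N\psi_j$. The terms $n^1,n^2$ vanish by (T1) and (13). The $z$ term differs from $\zeta_j^N(t)$ by a variable of conditional variance $t\sigma_N^2|\psi_j-\sqrt N\Delta f_j|^2\to0$. By (10) and (F1), replacing $x^N$ by $\Pi x'$ in the first term causes an error $O_P(|\psi_j|/\sqrt N)=o_P(1)$. Note that $\Delta\Pi=\Delta$.

Finally, $(\Lambda x')_t=g^0+\sum_ia_ig_N^i$. Here $g^0$ depends only on $w$, the finitely many $a_i$ are bounded random coefficients, and the $g_N^i$ are deterministic and convergent. Apply (T2) to each $g_N^i$ and, conditionally on $w$, to $g^0$.

(b) The processes $\zeta_j^N$ are independent of $(w,v)$. Given $G$, they are Brownian motions with covariance rates $\sigma_N^2N\langle\Delta f_i,\Delta f_j\rangle$. By (F3) they converge in law to the noises in (4).

In the limit system, the closed-loop input is a Lipschitz function $\Phi$ of the noise paths. Part (a) and induction over the sampling times give $\hat u^N-\Phi(w,v,\zeta^N)\to0$ in probability. Thus the closed-loop state and input converge in law. The pathwise costs are bounded by $L(1+\sup_t|w_t|^2)$, so their expectations converge. $\square$

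## Appendix C: Proof of Theorem 3.3

Take $u=0$, and fix $t$ and $\phi\in H$.

*Upper bound.* For $f\in H$, put $g=\sqrt N\Delta f$ and $\psi=(I+N\Theta)^{-1}g$. Then

$$
N\langle\psi,\Theta\psi\rangle+|\psi-g|^2=\langle g,N\Theta(I+N\Theta)^{-1}g\rangle .
$$

Expand in eigenvectors of $\Theta$. By (F2) and $\lambda_k(\Theta)\le\lambda_k(\Theta_\infty)$, the expectation is at most

$$
L|f|^2\sum_k\frac{\lambda_k(\Theta_\infty)}{1+N\lambda_k(\Theta_\infty)} .
$$

This tends to zero by dominated convergence. With (F1) and (F3), it follows that $\psi$ represents $f$.

Choose a finite linear combination of limit observations which estimates $\langle\phi,x_t\rangle$ with mean-square error at most $\langle\phi,P_t^{V,\sigma}\phi\rangle+\epsilon$. Use the same combination of $(y^N,\hat\eta)$ on the network. Given $G$, the scalar errors in Lemma B.1(a) are centred Gaussian. They tend to zero in probability, so their conditional variances do too. The conditional covariances of $\zeta^N$ converge by (F3). Since $\epsilon$ is arbitrary,

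$$
\langle\phi,P_t^N\phi\rangle\le\langle\phi,P_t^{V,\sigma}\phi\rangle+o_P(1).
$$

*Lower bound.* In case 2 the limit covariance is zero, so assume $\sigma>0$. Let $h\in\mathcal N$ attain (8). Replace $w$ by $\int Q^{1/2}h_1$, and form $x^N,e,d$ as in Appendix B, with $x=x^h$. For $f\in H$ and $s\le T$,

$$
\big|\big((cI+\Pi C\Pi)e^{(aI+\Pi A\Pi)s}-ce^{as}I\big)\Delta f\big|\le L(|A\Delta f|+|C\Delta f|).
$$

The right side has mean square at most $LN^{-2}|f|^2$, by (F2) and because $A,C$ are Hilbert–Schmidt. Together with (10) and (F1), this gives

$$
d=\Delta\,\ell x^h+O_P(N^{-1})\quad\text{in }L_2(0,t;H).
$$

Shift the standard $H_N$-valued Wiener process $\sqrt Nz$ by the drift $h_3=-\sqrt N d/\sigma_N$. Since $h\in\mathcal N$, the shift $(h_1,h_2,h_3)$ leaves $y^N$ unchanged. By (F1) and (F3), $|h_3|^2\to\sigma^{-2}\langle Fh,VFh\rangle$ in probability. The variational formula for a conditional variance now gives

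$$
\langle\phi,P_t^N\phi\rangle\ge2\langle\phi,\Pi x_t^h+e_t\rangle-|h|^2-|h_3|^2\longrightarrow\langle\phi,P_t^{V,\sigma}\phi\rangle .
$$

*Conclusion.* By polarization, all matrix entries of $P_t^N$ converge in probability. Return to the random uncontrolled state. For a finite rank projection $\Pi_0$, (10) and (11) give

$$
\operatorname{tr}\big((I-\Pi_0)P_t^N\big)\le\mathbf E\big[|(I-\Pi_0)x_t^N|^2\,\big|\,G\big]\to\mathbf E|(I-\Pi_0)x_t|^2 .
$$

The limit can be made arbitrarily small. Since $P_t^N\ge0$, trace norm convergence follows. The traces are bounded uniformly in $N$, $G$ and $t$. Hence (6), (7) and bounded convergence complete the proof. $\square$

## Appendix D: Proof of Theorem 3.5(i)

Lemma B.1(b) with $k=0$, used in every run, gives $\limsup\bar J_{N,n}\le J_{\rm gr}$.

The lower bound uses a standard entropy estimate. Let $w$ and $v'$ be independent Wiener processes in a common filtration, with $v'$ having covariance at least $\nu$ on $H_N$. Let $Y_t=\int_0^td_s\,ds+v'_t$, with $d$ adapted and square integrable. Let $\mathcal F_t$ be generated by an initial $\sigma$-field $\mathcal F_0$ and by $(w,Y)$ up to $t$. Then

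$$
\mathbf E\,\mathrm{KL}\big(\mathrm{Law}(w,Y\mid\mathcal F_0)\,\big\|\,\mathrm{Law}(w,v')\big)\le\frac1{2\nu}\,\mathbf E\int\big|\mathbf E[d_t\mid\mathcal F_t]\big|^2dt. \tag{14}
$$

Indeed, $w$ and the innovation $Y-\int\mathbf E[d_s\mid\mathcal F_s]ds$ form an $\mathcal F_t$-Wiener process. Adding an adapted drift to a standard Brownian motion produces relative entropy at most half the expected energy of the drift [12, Proposition 1]. Apply this with finitely many coordinates of $w$ and pass to the limit.

Estimate (14) is used twice. The first use limits what can be learned about the graph, and the second limits the use of that knowledge in one run. The bound on a posterior mean by mutual information follows an idea familiar from [13].

Write $\nu=\nu_N$ and $n=n_N$. Take nearly optimal strategies, and let $U_j$ be the expected input energy in run $j$. The zero input has bounded cost, so $\sum_jU_j\le Ln$.

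*Step 1: a modified experiment.* In each run, let $x$ be the graphon state driven by the actual input and by $w$. Let $\mathcal G=\{\|\Delta\|\le L/\sqrt N\}$, with the constant in (F1). Fix a run $j$ and a level $\rho\ge1$. Let $\tau$ be the first time in run $j$ at which $|x|=\rho$.

The output drift is $\Pi\mathbb Cx+d$. Delete $d$ in all runs on $\mathcal G^c$, and delete it after $\tau$ in run $j$. Up to the end of run $j$, the modified and true experiments agree on $\mathcal G\cap\{\tau>T\}$. By (F1) and (11), the complement of this event has probability at most

$$
2e^{-N}+L(1+U_j)/\rho^2. \tag{15}
$$

In the modified experiment, let $Y$ be the output minus $\int\Pi\mathbb Cx\,ds$. Let $\mathcal F_t$ be generated by $(w,Y)$ in the earlier runs and up to time $t$ in run $j$. By recursion over the sampling times, $u$ and $x$ are causal functions of these paths, and the functions do not involve $G$.

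*Step 2: information about the graph.* Concatenate runs $1,\dots,j$ and apply (14) with initial $\sigma$-field $\sigma(G)$. Jensen's inequality, (10) and (11) bound the mutual information:

$$
I(G;\mathcal F_T)\le\frac{L}{N\nu}\sum_{i\le j}(1+U_i)\le\frac{Ln}{N\nu}.
$$

The edges are independent, so $\sum_{i<l}I(G_{il};\mathcal F_T)\le I(G;\mathcal F_T)$. Pinsker's inequality gives

$$
\mathbf E\big(\mathbf E[G_{il}\mid\mathcal F_t]-\mathbf EG_{il}\big)^2\le\tfrac12I(G_{il};\mathcal F_T).
$$

Sum over the edges, and bound the operator norm by the Hilbert–Schmidt norm. Since $\|\mathbf E\Delta\|\le L/N$,

$$
\mathbf E\big\|\mathbf E[\Delta\mid\mathcal F_t]\big\|^2\le L\Big(\frac n{N^3\nu}+\frac1{N^2}\Big). \tag{16}
$$

*Step 3: the law of run $j$.* By (10), the drift of $Y$ in run $j$ is $1_{\{t<\tau\}}D_t(\Delta)$, up to an error at most $L\rho(N^{-1}+1_{\mathcal G^c})$. The linear map $1_{\{t<\tau\}}D_t$ is $\mathcal F_t$-measurable and has norm at most $L\rho$. It therefore commutes with conditional expectation given $\mathcal F_t$.

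Apply (14) to run $j$, with the earlier runs as initial $\sigma$-field. By (16), the right side is at most

$$
L\rho^2\Big(\frac n{N^3\nu^2}+\frac1{N^2\nu}\Big).
$$

This tends to zero uniformly in $j$, since $1\le n=o(N^3\nu^2)$. By Pinsker's inequality, the law of $(u,x)$ in run $j$ is within $o(1)$ in total variation of its law in a reference experiment. There, run $j$ is the graphon system with output $\Pi y+\sigma_Nz$, and the earlier runs supply only independent randomization.

*Step 4: costs.* Put $\chi(g)=\min\{|\mathbb R^{1/2}g|^2,\rho'\}$, which is bounded and Lipschitz. In the reference experiment, $u_t+K_tx_t$ is the sum of $K_t\epsilon_t$ and an independent variable, where $\epsilon_t\sim\mathcal N(0,P_t^{\rm gr})$ is the graphon filtering error. Anderson's inequality [14] states that translation cannot increase the centred Gaussian measure of a symmetric convex set. Hence

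$$
\mathbf E_{\rm ref}\,\chi(u_t+K_tx_t)\ge\mathbf E\,\chi(K_t\epsilon_t).
$$

By the network version of (5) and by (7), the true cost of run $j$ is at least

$$
J_{\rm full}-o(1)+\mathbf E\int_0^T\chi(u_t+K_t^Nx_t^N)\,dt .
$$

On $\mathcal G\cap\{\tau>T\}$, (7) and (10) give $|K_t^Nx_t^N-K_tx_t|\le\rho\,\delta_N+L|(I-\Pi)x_t|$. Combining this with (11), (15) and Step 3, the cost of run $j$ is at least

$$
J_{\rm full}+\int_0^T\mathbf E\,\chi(K_t\epsilon_t)\,dt-\Big(\frac{L\rho'}{\rho^2}+o(1)\Big)(1+U_j),
$$

with $o(1)$ uniform in $j$. Average over $j$, and let $N$, then $\rho$, then $\rho'$ tend to infinity. By (6) the limit is $J_{\rm gr}$. $\square$

## Appendix E: Proof of Theorem 3.5(ii)

Given $G$ and the earlier runs, a blind strategy is a strategy for a known graph. So $\bar J_{N,n}\ge\mathbf EJ_N(G)$, which tends to $J(V_W,\sigma)$ by Theorem 3.3.

For the upper bound, fix a nearly optimal elementary strategy for the limit system, using $\eta[f_1],\dots,\eta[f_k]$. The first $k$ runs will produce vectors which represent the $f_j$.

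*Parameters.* Choose $\varepsilon=\varepsilon_N$ with $\varepsilon^2N^{3-2\gamma}\to0$ and $\varepsilon^2n_N\to\infty$. In particular $\varepsilon\to0$.

By (A1), the eigenvalues of $AA^*$ and $CC^*$ are $O(i^{-2})$. Weyl's inequality gives $\lambda_i(\Theta_\infty)=O(i^{-\gamma})$, and summability gives $\lambda_i(\Theta_\infty)=o(1/i)$. We can therefore choose $i_N$, with $i_N/N\to0$ sufficiently slowly, so that $\mu=\lambda_{i_N+1}(\Theta_\infty)$ and $\bar\mu=\mu+N^{-\gamma}$ satisfy

$$
N\mu\to0,\qquad\varepsilon^2N^3\bar\mu^2\to0,\qquad\sigma_N^2\le LN\bar\mu,\qquad N\bar\mu\le L. \tag{17}
$$

Let $\Pi'$ project onto the orthogonal complement in $H_N$ of the first $i_N$ eigenvectors of $\Theta$. Then $\Pi'\Theta\Pi'\le\mu\Pi'$.

*Probing.* By (A3), there is a smooth scalar function $p$ with $p(0)=0$ and $(\Lambda p)_T=1$. The input

$$
u^j=\mathbb B^{-1}(\dot pf_j-p\,\mathbb Af_j)
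$$

produces the noiseless graphon state $pf_j$. In run $j\le k$, apply $\varepsilon^{-1}\Pi u^j$ and set

$$
\psi_j=\varepsilon\sqrt N\,\Pi'\tilde y_T .
$$

This requires no knowledge of $G$. By linearity, (10) and (11), $\varepsilon x^N\to pf_j$ uniformly in probability. Now consider the terms of (12).

The first term contributes $\sqrt N\Delta f_j+o_P(1)$ in norm. This follows from (F1) and from $\mathbf E|(\Pi-\Pi')\sqrt N\Delta f_j|^2\le Li_N/N$, which is a consequence of (F2). By (13), the term $n^2$ contributes a vector of squared norm $O_P(N\mu)=o_P(1)$. Hence

$$
\psi_j=\sqrt N\Delta f_j+\xi_j+o_P(1),\qquad\xi_j=\varepsilon\sqrt N\,\Pi'(n_T^1+\sigma_Nz_T).
$$

The vector $\xi_j$ is centred Gaussian and independent of $G$, with covariance at most $L\varepsilon^2N\bar\mu\,\Pi$. Thus $|\xi_j|^2=O_P(\varepsilon^2N^2\bar\mu)$.

This bound may diverge, so $\psi_j$ need not estimate $\sqrt N\Delta f_j$ consistently. It nevertheless represents $f_j$. Indeed, by (17),

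$$
\begin{aligned}
N\langle\psi_j,\Theta\psi_j\rangle&\le N\mu|\psi_j|^2=O_P(N\mu+\varepsilon^2N^3\bar\mu^2)=o_P(1),\\
|\psi_j|^2/N&=O_P(N^{-1}+\varepsilon^2N\bar\mu)=o_P(1),\\
\sigma_N^2|\psi_j-\sqrt N\Delta f_j|^2&=o_P(1)+O_P(\varepsilon^2N^3\bar\mu^2)=o_P(1).
\end{aligned}
$$

This is (T1). Given $G$, the variable $\sqrt N\langle\xi_j,\Delta g_N\rangle$ has variance at most $L\varepsilon^2N\bar\mu\cdot N|\Delta g_N|^2=o_P(1)$. With (F1) and (F3), this gives (T2).

*Operation.* In all later runs, use the elementary strategy with these $\psi_j$. The noises of those runs are independent of $(G,\psi_1,\dots,\psi_k)$, so Lemma B.1(b) applies. The runs have a common expected cost, which converges to that of the elementary strategy. The probing runs cost $O(\varepsilon^{-2})=o(n_N)$ in total. Since the elementary strategy was arbitrarily close to optimal, $\limsup\bar J_{N,n_N}\le J(V_W,\sigma)$. $\square$
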